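\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\G}{\mathfrak G}
\newcommand{\F}{\mathcal F}

\title{Exact Winning Conditions for the Energy-Limited Elliptic-Orbit
Target-Attacker-Defender Game with Point Interception and a Fixed Attack Epoch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the attacker can force a win in an orbital
Target-Attacker-Defender game. All three spacecraft obey the Tschauner-Hempel
equations and have quadratic energy budgets. The attacker must be within a given
distance of the target at a fixed final epoch, and it has more energy than it would
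need without the defender. The defender may collide with it at any epoch. We prove
that the attacker can succeed with some positive clearance from the defender, against
every maneuver of both opponents, if and only if the defender's budget is below a
threshold. The threshold is the infimum of closed-form values of branching linear
quadratic games, each a finite tree of ordinary linear quadratic games. The result
holds for every elliptic orbit and every game duration. It implies that, under the
same assumptions, the target states that the attacker can attack successfully form a
convex set. For a non-maneuvering target, a one-dimensional minimization gives the
threshold within a factor of two. An example shows that branching is necessary: games
with a single branch miss the threshold, whatever their weights and interception epoch.
\end{abstract}

\section{Introduction}

Isaacs \cite{isaacs} divided differential games into games of degree, in which the
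players contest the value of a cost, and games of kind, in which the question is who
wins. In spacecraft guidance, the games of degree are the better understood. The
linear quadratic (LQ) pursuit-evasion game, for example, has an analytical solution
along Keplerian orbits \cite{fu2}, built on the solution of the Tschauner-Hempel (TH)
equations \cite{dang}. Guarantees against arbitrary opponents are harder to obtain.
Iskender \cite{iskender} recently gave one-sided guarantees for an open-loop pursuit
game on elliptic orbits in which only the terminal distance counts.

The Target-Attacker-Defender (TAD) game adds a third player: the attacker has to reach
the target while a defender tries to intercept it on the way. Li et al.\ \cite{li}
studied the LQ version on circular orbits and examined its outcomes numerically. Fu
et al.\ \cite{fu} solved its Riccati equation analytically on elliptic orbits. For
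hovering initial states, they described by ellipsoids the defender positions for which
the Nash trajectory ends in a win for the attacker. Both works ask under what
conditions the attacker wins, and both answer for one particular pair of strategies.
A defender who cares about the outcome need not follow the Nash strategy. With
unlimited control it can always force a collision, by copying the attacker's thrust
and adding a closing maneuver. To ask who can \emph{force} a win, one must limit the
resources of the players. We limit the resource that the LQ cost measures, the
integral of the squared control.

Exact answers to this question are known for players with simple motion; see Garcia
et al.\ \cite{garcia} and Lee and Bakolas \cite{lee}. For damped double integrators,
Lyu et al.\ \cite{lyu} constructed dominance regions and strategies that satisfy
necessary conditions of optimality. Turetsky and Glizer \cite{turetsky} gave the
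open-loop solution of a linearized game with prescribed engagement times. Two-player
games with energy budgets have a long literature
\cite{nikolskii,azimov,ibragimov}, including recent work on inertial players
\cite{azamov}. We know of no necessary and sufficient condition for an orbital TAD
game with a free interception epoch and arbitrary opponents. The difficulty is that
the attacker faces a nonconvex constraint at every epoch, and that the defender can
postpone its choice of interception epoch until it has seen the attacker move.

This paper gives such a condition when the target is attacked at a fixed epoch, the
interception radius is vanishingly small, and the attacker has more energy than it
needs against the target alone. The contributions are the following:
\begin{enumerate}[label=(\arabic*)]
\item We introduce branching LQ games and solve them analytically. We prove that the
attacker wins if and only if the defender's budget is below the infimum of the budgets
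that these games certify (Theorem~\ref{thm}). The target may maneuver, and the initial
velocities, the eccentricity $e<1$, and the duration are arbitrary.
\item We show that the attacker's dominance region is convex. For a non-maneuvering
target, we give an explicit estimate of the threshold within a factor of two, and we
prove that games without branching do not determine it.
\end{enumerate}

Several tools come from earlier work. Copying the opponent's control is the direct
method of Nikol'skii \cite{nikolskii}. Evasion by small local maneuvers goes back to
Pontryagin and Mishchenko \cite{pontryagin}, and was studied under integral
constraints in Refs.~\cite{azimov,ibragimov}. Representing a feedback value by an
open-loop problem over scenarios is the idea of the stochastic program synthesis of
Krasovskii and Tret'yakov \cite{krasovskii}, and our trees are scenario trees in the
sense of Rockafellar and Wets \cite{rockafellar}. That approach rests on convexity.
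The new step here is to show that the nonconvex avoidance problem reduces, without
loss, to a concave energy balance.

Section~\ref{sec2} states the problem. Section~\ref{sec3} solves the branching LQ
games, and Section~\ref{sec4} derives the winning conditions. Section~\ref{sec5}
discusses their consequences, and Section~\ref{sec6} concludes.

\section{Problem Statement}\label{sec2}

This section fixes the dynamics, the budgets, and the meaning of a win.

\subsection{Controlled Tschauner-Hempel Equations}

We use the scaled local coordinates of Ref.~\cite{fu}, with the true anomaly
$f\in[f_0,f_f]$ as the independent variable. The state $X\in\mathbb R^6$ of a
spacecraft with control $u$ satisfies
\begin{equation}
X'=AX+Bu,\qquad
A=\begin{bmatrix}O&I\\A_1&A_2\end{bmatrix},\qquad
B=\frac{\beta}{\rho^3}\begin{bmatrix}O\\I\end{bmatrix},\qquad
A_2=\begin{bmatrix}0&2&0\\-2&0&0\\0&0&0\end{bmatrix},
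\end{equation}
where $A_1=\operatorname{diag}(3/\rho,0,-1)$, $\rho=1+e\cos f$, $0\le e<1$, and
$\beta>0$ is a constant of the orbit. Let $\Phi$ be the state transition matrix and
let $C=[I\ \ O]$ select the position. The effect of thrust at $f$ on the position at
$\tau\ge f$ is
\begin{equation}\label{K}
K(\tau,f)=C\Phi(\tau,f)B(f)=\frac{\beta}{\rho^3(f)}(\tau-f)\bigl(I+O(\tau-f)\bigr).
\end{equation}
Hence there is a constant $c$ such that, throughout $[f_0,f_f]$,
\begin{equation}\label{Gamma}
|K(\tau,f)|\le c(\tau-f),\qquad
\Gamma(\sigma,\tau):=\int_\sigma^\tau K(\tau,f)K(\tau,f)\T\dd f
\succeq c^{-1}(\tau-\sigma)^3I .
\end{equation}
The least $L^2$ norm of a control on $[\sigma,\tau]$ that shifts the position at $\tau$
by $x$ is $|\Gamma(\sigma,\tau)^{-1/2}x|$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner
product, with an interval as a subscript when needed. We also use the weaker norm
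\[
\|p\|_*=\sup_f\Bigl|\int_{f_0}^f p\Bigr|,
\]
defined on a subinterval by integrating from its left end. Integration by parts shows
that changing a control by $p$ changes the state by $O(\|p\|_*)$, uniformly in $f$.

\subsection{TAD Game with Energy Budgets}

The attacker, defender, and target have states $X_a,X_d,X_t$ and controls $u,v,g$. The
controls are \emph{admissible} if
\begin{equation}
\|u\|^2\le E_a,\qquad \|v\|^2\le E_d,\qquad \|g\|^2\le E_t .
\end{equation}
A non-maneuvering target has $E_t=0$. The defender and the target form the
\emph{team}. Put $Z=X_d-X_a$ and $Y=X_a-X_t$, with initial values $Z_0$ and $Y_0$, and
define
\begin{equation}
\begin{aligned}
z[w](\tau)&=C\Phi(\tau,f_0)Z_0+\int_{f_0}^{\tau}K(\tau,f)w(f)\dd f,\\
y[p]&=C\Phi(f_f,f_0)Y_0+\int_{f_0}^{f_f}K(f_f,f)p(f)\dd f .
\end{aligned}
\end{equation}
Thus $z[v-u](\tau)$ is the position of the defender relative to the attacker, and
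$y[u-g]$ is the final position of the attacker relative to the target. Given a capture
distance $R_1>0$, let $u_0$ be the control of least norm with $|y[u_0]|\le R_1$, and
put $E_0=\|u_0\|^2$. Since $u_0$ is the projection of $0$ on a convex set,
\begin{equation}\label{proj}
|y[p]|\le R_1\quad\Longrightarrow\quad\langle p,u_0\rangle\ge E_0 .
\end{equation}
Two assumptions are made throughout:
\begin{enumerate}[label=(A\arabic*)]
\item The attacker and the defender start at different positions: $CZ_0\ne0$.
\item The attacker has energy to spare: $\sqrt{E_a}>\sqrt{E_0}+\sqrt{E_t}$.
\end{enumerate}
If $E_0>0$ and the inequality in (A2) is reversed, Eq.~\eqref{proj} shows that the
target escapes unaided with $g=\sqrt{E_t/E_0}\,u_0$. Under (A2), moving $u_0$ slightly
toward a control with $y=0$ gives a control $p^\circ$ such that
\begin{equation}\label{slater}
\|p^\circ\|+\sqrt{E_t}<\sqrt{E_a},\qquad |y[p^\circ]|<R_1 .
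\end{equation}

Each side observes all states, and therefore all past controls. A \emph{strategy} of
one side maps admissible controls of the other side to its own admissible controls, so
that for every $f$ the output on $[f_0,f]$ depends only on the input on $[f_0,f]$. It
is \emph{delayed} if, for some $d>0$, that input already determines the output up to
$f+d$. The outcomes are defined as follows:
\begin{enumerate}[label=(\arabic*)]
\item \emph{The attacker wins} if there are a clearance $R_2>0$ and a delayed strategy
such that, for all admissible $v$ and $g$, we have $|y[u-g]|\le R_1$ and
$|z[v-u](f)|>R_2$ for all $f\in[f_0,f_f]$.
\item \emph{The team wins} if it has a strategy such that, for all admissible $u$,
either $|y[u-g]|>R_1$ or $z[v-u](\tau)=0$ for some $\tau\in(f_0,f_f]$.
\end{enumerate}
A delayed strategy and an opposing strategy generate a unique play, built in steps of
length $d$. The two outcomes therefore exclude each other.

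\section{Analytical Strategies for Branching LQ Games}\label{sec3}

In this section, we define an LQ game in which the team keeps several plans open, and
we solve it in closed form.

A \emph{tree} has leaves $i=1,\dots,k$, branching epochs
$\theta_{ij}=\theta_{ji}$, and interception epochs $\tau_i\in(f_0,f_f]$. We require
$\theta_{ii}=f_f$, $\theta_{ij}\in[f_0,f_f)$ for $i\ne j$, and
$\theta_{ij}\ge\min(\theta_{il},\theta_{lj})$. We also require, for all $i$ and $j$,
\begin{equation}\label{tree}
\text{either}\quad\theta_{ij}<\min(\tau_i,\tau_j)\qquad\text{or}\qquad
\tau_i=\tau_j\le\theta_{ij}.
\end{equation}
In the second case the leaves \emph{share} their interception. Sharing is an
equivalence relation, and $\mathcal I$ denotes a set of representatives of its
classes. The \emph{branch} of $i$ at $f<f_f$ is $b_i(f)=\{j:\theta_{ij}>f\}$. A family
of controls $(u_i)$ is \emph{consistent} if $u_i=u_j$ almost everywhere on
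$[f_0,\theta_{ij}]$ for all $i,j$.

A \emph{branching LQ game} $\G$ consists of a tree, a consistent family of admissible
target controls $g_i$, and weights
\begin{equation}
r_{a,i}>r_{d,i}>0,\qquad s_i>0,\qquad \sum_i r_{d,i}=1 .
\end{equation}
For consistent families $u$ and $v$, which need not respect the budgets, its cost and
its constraint are
\begin{gather}
J(u,v)=\sum_i\Bigl(r_{d,i}\|v_i\|^2-r_{a,i}\|u_i\|^2-s_i|y[u_i-g_i]|^2\Bigr),\\
z[v_i-u_i](\tau_i)=0\quad\text{for all }i.\label{hit}
\end{gather}
Up to the factor $-2$, each summand is the cost of Ref.~\cite{fu} without terminal
velocity weights, with the penalty on the defender's miss replaced by
Eq.~\eqref{hit}.

On consistent families, define the inner products
$\langle u,p\rangle_a=\sum_ir_{a,i}\langle u_i,p_i\rangle$ and
$\langle u,p\rangle_d=\sum_ir_{d,i}\langle u_i,p_i\rangle$, and the linear maps
\[
Pu=\Bigl(\int_{f_0}^{\tau_i}K(\tau_i,f)u_i\dd f\Bigr)_{i\in\mathcal I},\qquad
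Qu=\Bigl(\int_{f_0}^{f_f}K(f_f,f)u_i\dd f\Bigr)_{i\le k},\qquad
L=\begin{bmatrix}P\\Q\end{bmatrix}.
\]
A superscript $d$ or $a$ denotes the adjoint in the corresponding inner product. With
$S=\operatorname{diag}(s_1I,\dots,s_kI)$, set
\begin{equation}
H=\begin{bmatrix}PP^d&O\\O&-S^{-1}\end{bmatrix}-LL^a,\qquad
\xi=\begin{bmatrix}(z[0](\tau_i))_{i\in\mathcal I}\\(-y[-g_i])_{i\le k}\end{bmatrix}.
\end{equation}

These matrices are explicit. For weights $r_l$, the functional
$u\mapsto x\T\int_{f_0}^\tau K(\tau,f)u_i\dd f$ is represented by the family that
equals $K(\tau,f)\T x/\sum_{l\in b_i(f)}r_l$ on the leaves of $b_i(f)$ for $f<\tau$,
and vanishes otherwise. So the block of $PP^d$ or $LL^a$ that pairs leaf $i$ at epoch
$\tau$ with leaf $j$ at epoch $\tau'$ is
\begin{equation}\label{gram}
\int_{f_0}^{\min(\tau,\tau',\theta_{ij})}
\frac{K(\tau,f)K(\tau',f)\T}{\sum_{l\in b_i(f)}r_l}\dd f .
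\end{equation}

\begin{lemma}\label{lq}
The matrix $H$ is invertible. The upper diagonal block of $H^{-1}$ is positive
definite, and the lower one is negative definite. Put
\begin{equation}
\zeta=\begin{bmatrix}\zeta_1\\\zeta_2\end{bmatrix}=H^{-1}\xi,\qquad
u^*=-L^a\zeta,\qquad v^*=-P^d\zeta_1,\qquad V=\xi\T H^{-1}\xi .
\end{equation}
Then $(u^*,v^*)$ satisfies Eq.~\eqref{hit}, and
\begin{equation}\label{saddle}
J(u^*+p,\,v^*+p)\le V\le J(u^*,v)
\end{equation}
for every consistent $p$ and every consistent $v$ such that $(u^*,v)$ satisfies
Eq.~\eqref{hit}.
\end{lemma}

\begin{proof}
By Eq.~\eqref{tree}, just before $\tau_i$ the branch of $i$ is exactly its sharing
class. A control supported there changes only the $i$th block of $P$, and by
Eq.~\eqref{Gamma} it can give that block any value. So $P$ is onto. Since
$r_{a,i}>r_{d,i}$, it follows that $H_{11}=PP^d-PP^a\succ0$. Also
$H_{22}=-S^{-1}-QQ^a\prec0$. The Schur complement
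$H_{11}-H_{12}H_{22}^{-1}H_{21}$ is therefore positive definite, and
$H_{22}-H_{21}H_{11}^{-1}H_{12}$ is negative definite. This proves the claims on $H$.

The equation $H\zeta=\xi$ reads $\xi-Lu^*=(PP^d\zeta_1,\,-S^{-1}\zeta_2)$. Its first
block is Eq.~\eqref{hit}, and its second says that
$\zeta_2=(s_i\,y[u_i^*-g_i])_i$. Hence $J(u^*,v^*)=\zeta\T H\zeta=V$. In
$J(u^*+p,v^*+p)$, the term linear in $p$ is
\[
2\bigl(-\zeta_1\T Pp+\zeta\T Lp-\zeta_2\T Qp\bigr)=0,
\]
and the quadratic term is $\|p\|_d^2-\|p\|_a^2-(Qp)\T SQp\le0$. Finally, $v^*$ lies in
the range of $P^d$, so it minimizes $\|v\|_d$ subject to $Pv=Pv^*$.
\end{proof}

We define the budget \emph{certified} by $\G$, and the \emph{threshold}, by
\begin{equation}\label{threshold}
\Delta(\G)=\xi\T H^{-1}\xi+\sum_i\bigl(r_{a,i}E_a+s_iR_1^2\bigr),\qquad
E_d^*=\inf_{\G}\Delta(\G).
\end{equation}
With $w_i^*=v_i^*-u_i^*$, the first inequality in Eq.~\eqref{saddle} states that every
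consistent family $u$ satisfies
\begin{equation}\label{cert}
\sum_i\Bigl(r_{d,i}\|u_i+w_i^*\|^2+r_{a,i}\bigl(E_a-\|u_i\|^2\bigr)
+s_i\bigl(R_1^2-|y[u_i-g_i]|^2\bigr)\Bigr)\le\Delta(\G).
\end{equation}
Taking $u_i=g_i+p^\circ$ shows that $E_d^*\ge0$.

\medskip
\noindent\textit{Remark 1:} The denominator in Eq.~\eqref{gram} is piecewise constant.
Each block is thus a finite sum of TH Gramian integrals, which Refs.~\cite{fu2,fu}
evaluate in closed form through the eccentric anomaly. Our proofs do not depend on
those expressions.

\noindent\textit{Remark 2:} Between consecutive branching epochs, each $g_i$ may be
replaced by its orthogonal projection on the controls $K(f_f,\cdot)\T x$,
$x\in\mathbb R^3$. This preserves $\xi$, consistency, and admissibility. The infimum
in Eq.~\eqref{threshold} may therefore be restricted to games specified by finitely
many numbers.

\section{Analytical Winning Conditions for the TAD Game}\label{sec4}

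In this section, we construct a winning strategy for the team above the threshold and
one for the attacker below it. We then collect the winning conditions.

\subsection{Winning Strategy for the Team}

\begin{proposition}\label{team}
If $E_d\ge\Delta(\G)$ for some branching LQ game $\G$, the team wins.
\end{proposition}

\begin{proof}
Let $\Lambda_i(u_i)$ be the $i$th summand in Eq.~\eqref{cert} minus $r_{d,i}E_d$. It is
bounded above, because $r_{a,i}>r_{d,i}$. For a set $b$ of leaves with
$\theta_{ij}\ge f$ for all $i,j\in b$, let $M(b,f)$ be the supremum of
$\sum_{i\in b}\Lambda_i(u_i)$ over the consistent families $(u_i)_{i\in b}$ that agree
on $[f_0,f]$ with the observed control $u$ of the attacker.

The team maintains a set $b$ with $M(b,f)\le0$ and plays
\begin{equation}
v=u+w_i^*,\qquad g=g_i\qquad(i\in b).
\end{equation}
By consistency, the choice of $i\in b$ does not matter. Initially $b$ contains all
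leaves, and $M(b,f_0)\le\Delta(\G)-E_d\le0$. As $f$ increases, $M(b,f)$ cannot
increase. When $f$ reaches the least branching epoch within $b$, the set $b$ splits
into branches $b'$. Consistency no longer links their continuations, so
$M(b,f)=\sum_{b'}M(b',f)$. The team keeps the first branch with $M(b',f)\le0$.

At $f_f$ one leaf $i$ remains, and $\Lambda_i(u)\le0$. If $u$ is admissible and
$|y[u-g_i]|\le R_1$, this implies $\|v\|^2\le E_d$. Moreover
$z[v-u](\tau_i)=z[w_i^*](\tau_i)=0$. To be admissible against every $u$, the defender
stops thrusting when its budget is spent. This alters $v$ only in plays in which the
attacker misses the target.
\end{proof}

\subsection{Energy Balance at Interception}

Fix a tree and a consistent family of relative controls $w_i$ with
$z[w_i](\tau_i)=0$. Define
\begin{equation}\label{F}
\begin{aligned}
F_i(u)&=\|u+w_i\|_{[f_0,\tau_i]}^2+E_a-\|u\|^2\\
&=E_a+2\langle u,w_i\rangle_{[f_0,\tau_i]}+\|w_i\|^2_{[f_0,\tau_i]}
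-\|u\|^2_{[\tau_i,f_f]} .
\end{aligned}
\end{equation}
This is the energy that the defender spends to reach the attacker, plus the energy that
the attacker does not need for its mission. So $F_i(u)>E_d$ means that the defender
arrives with less energy left than the attacker can spare. The second line shows that
$F_i$ is concave: the quadratic terms in $u$ before $\tau_i$ cancel.

\begin{lemma}\label{dual}
Let $E_d<E_d^*$. There is $\gamma>0$, depending only on the data of the TAD game, with
the following property. For every tree, every consistent family of admissible target
controls $g_i$, and every family $w_i$ as above, some consistent family $\hat u_i$
satisfies, for all $i$,
\begin{equation}\label{plan}
\|\hat u_i\|^2\le E_a,\qquad |y[\hat u_i-g_i]|\le R_1-\gamma,\qquad
F_i(\hat u_i)\ge E_d+\gamma .
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu$ be the supremum of $\min_iF_i(u_i)$ over consistent families with
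$\|u_i\|^2\le E_a$ and $|y[u_i-g_i]|\le R_1$. We first show that $\nu\ge E_d^*$.

We use the Lagrange multiplier theorem \cite[Sec.~8.3]{luenberger}. Suppose that a
concave function on a vector space has a finite supremum under finitely many concave
constraints $c_j\ge0$, all strict at some point. Then for some nonnegative multipliers
the Lagrangian has the same supremum without constraints. We maximize a real variable
$t$ subject to $F_i(u_i)\ge t$ and the constraints above. By Eq.~\eqref{slater}, the
family $g_i+p^\circ$ with $t=-1$ is strictly feasible. We obtain
$\pi_i,\mu_i,s_i\ge0$, with $\sum_i\pi_i=1$ because $t$ is free, such that
\[
\Psi(\pi,\mu,s):=\sup_{u\text{ consistent}}\sum_i\Bigl(\pi_iF_i(u_i)
+\mu_i\bigl(E_a-\|u_i\|^2\bigr)+s_i\bigl(R_1^2-|y[u_i-g_i]|^2\bigr)\Bigr)=\nu .
\]
The function $\Psi$ is convex, and it is finite at $\pi_i=1/k$, $\mu_i=s_i=1$. Moving
slightly toward that point gives, for any $\varepsilon>0$, strictly positive
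multipliers with $\Psi\le\nu+\varepsilon$. They define a branching LQ game $\G$ with
$r_{d,i}=\pi_i$ and $r_{a,i}=\pi_i+\mu_i$. Take its $u^*$ from Lemma~\ref{lq}, and let
$v_i$ equal $u_i^*+w_i$ before $\tau_i$ and zero afterward. By Eq.~\eqref{tree}, $v$ is
consistent, and $(u^*,v)$ satisfies Eq.~\eqref{hit}. Evaluating the sum at $u^*$ and
using Eq.~\eqref{saddle} gives
\[
\nu+\varepsilon\ge J(u^*,v)+\sum_i\bigl(r_{a,i}E_a+s_iR_1^2\bigr)
\ge\Delta(\G)\ge E_d^* .
\]

Now fix $E'<E_d^*$ and $\omega\in(0,1)$ with $(1-\omega)E'>E_d$, independently of the
tree. Choose a feasible family with $F_i(u_i)\ge E'$ for all $i$, and put
$\hat u_i=(1-\omega)u_i+\omega(g_i+p^\circ)$. Since $F_i$ is concave and
$F_i(g_i+p^\circ)\ge0$, Eq.~\eqref{plan} holds with
$\gamma=\min\{(1-\omega)E'-E_d,\ \omega(R_1-|y[p^\circ]|)\}$.
\end{proof}

\subsection{Winning Strategy for the Attacker}

Lemma~\ref{dual} covers only finitely many plans of the team, and it does not yet
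prevent a collision. We need a filter and two further lemmas.

On an interval with left end $\sigma$, let $\lambda=\F_\eta p$ solve
$\eta\lambda'+\lambda=p$ with $\lambda(\sigma)=0$. On each interval $[\sigma,f]$,
\[
2\langle\lambda,p-\lambda\rangle=\eta|\lambda(f)|^2,\qquad
\|p\|^2=\|\lambda\|^2+\eta^2\|\lambda'\|^2+\eta|\lambda(f)|^2,\qquad
\int_\sigma^f(p-\lambda)=\eta\lambda(f).
\]
Let $\lambda^h$ be $\lambda$ sampled at the start of each step of length $h$ and held
during the step, so that $\|\lambda-\lambda^h\|\le h\|\lambda'\|$. Then
\begin{equation}\label{filter}
\|\lambda\|\le\|p\|,\qquad \|p-\lambda\|_*\le\sqrt\eta\,\|p\|,\qquad
\|\lambda-\lambda^h\|\le\frac h\eta\|p\|,\qquad
\sup|\lambda|\le\frac2\eta\|p\|_* .
\end{equation}
The last bound follows by integrating the convolution formula for $\lambda$ by parts.
Since $\langle\lambda,p-\lambda\rangle\ge0$, expanding the squares also gives
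\begin{equation}\label{exchange}
\|v-\lambda\|^2+\|u+\lambda\|^2\le\|v\|^2+\|u\|^2
\qquad\text{when }\lambda=\F_\eta(v-u).
\end{equation}

The first lemma says that the attacker can stay close to any planned motion and avoid
the defender, at an extra cost of at most what the defender spends, plus an
arbitrarily small amount.

\begin{lemma}\label{evade}
For every $\sigma<f_f$ and $N,\varepsilon,\delta>0$ there is $\delta'>0$ with the
following property. If $|Z(\sigma)|\le N$ and $|CZ(\sigma)|\ge\delta$, there is a
nonanticipative rule that assigns to controls $\bar u,v$ of norm at most $N$ on
$[\sigma,f_f]$ a control $u$ such that, on this interval,
\[
\|u\|^2\le\|\bar u\|^2+\|v\|^2+\varepsilon,\qquad
\|u-\bar u\|_*\le\varepsilon,\qquad |CZ(f)|\ge\delta' ,
\]
where $Z$ is driven by $v-u$.
\end{lemma}

Call $\sigma<f_f$ an \emph{$\varepsilon$-lock} of a relative control $w$ if, for some
$\tau\in(\sigma,f_f]$ with $\tau-\sigma\le\varepsilon^2$, replacing $w$ on
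$[\sigma,\tau]$ by a suitable control of norm at most $\varepsilon$ makes $z(\tau)=0$.
This property depends only on the restriction of $w$ to $[f_0,\sigma]$. The second
lemma says that every close approach is preceded by a lock.

\begin{lemma}\label{lock}
For every $N,\varepsilon>0$ there are $\delta,h_0>0$ with the following property. If
$\|w\|\le N$ and $|z[w](\tau)|\le2\delta$, then every uniform grid on $[f_0,f_f]$ with
step at most $h_0$ contains an $\varepsilon$-lock $\sigma<\tau$ of $w$.
\end{lemma}

Both lemmas are proved in Appendix~A.

\begin{proposition}\label{attacker}
If $E_d<E_d^*$, the attacker wins.
\end{proposition}

\begin{proof}
Take $\gamma$ from Lemma~\ref{dual} and put $N=\sqrt{E_a}+\sqrt{E_d}+1$. Let
$\varepsilon>0$ be small, and take $\delta,h_0$ from Lemma~\ref{lock}. Then choose a
small $\eta\le\varepsilon^2$ and a uniform grid $f_n=f_0+nh$ ending at $f_f$, with
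$h\le\min(h_0,\eta^5)$. All constants in $O(\cdot)$ below depend only on the data of
the TAD game.

\emph{Step 1: a finite tree.} A \emph{word} is a pair $(w,g)$ of controls that are
constant on grid steps and take values in $\eta\mathbb Z^3$, such that $\|w\|\le N$,
$\|g\|^2\le E_t$, and $w=0$ after its first $\varepsilon$-lock on the grid, if there is
one. There are finitely many words. They are the leaves, and $\theta_{ij}$ is the last
grid epoch up to which words $i$ and $j$ agree. Let $g_i$ be the second component of
word $i$.

If word $i$ has a first lock $\sigma_i$ on the grid, choose $\tau_i$ and a replacement
control on $[\sigma_i,\tau_i]$ as in the definition of a lock. Make these choices
depend only on the first component of the word, and call the modified component
$w_i$. If there is no lock on the grid, set $\sigma_i=\tau_i=f_f$, and obtain $w_i$ by
changing the first component on the last step so that $z[w_i](f_f)=0$.

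Let $i\ne j$. If one of the two words has a grid lock at or before $\theta_{ij}$, their
first components coincide, so $w_i=w_j$ and $\tau_i=\tau_j$. Otherwise both
modifications lie after $\theta_{ij}$, and $\theta_{ij}<\min(\tau_i,\tau_j)$. Thus
Eq.~\eqref{tree} holds and $(w_i)$ is consistent. Lemma~\ref{dual} provides a family
$(\hat u_i)$ satisfying Eq.~\eqref{plan}.

\emph{Step 2: the virtual control.} During play against admissible $v$ and $g$, the
attacker builds a word $(\hat w,\hat g)$ and a virtual control $\hat u$, one step at a
time. Let $\lambda=\F_{\eta^4}(v-\hat u)$. On $[f_n,f_{n+1})$ it sets:
\begin{enumerate}[label=(\alph*)]
\item $\hat g$ to the rounded mean of $g$ over the preceding step, or to $0$ if $n=0$;
\item $\hat w$ to the rounded value of $\lambda(f_n)$, or to $0$ if $\hat w$ has had a
grid lock at or before $f_n$;
\item $\hat u=\hat u_j$, where $j$ is the word built so far, completed by zeros.
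\end{enumerate}
Rounding is componentwise, toward zero, into $\eta\mathbb Z$. The pair in (c) is indeed
a word. Averaging and rounding do not increase $\|g\|$. By induction $\hat u$ agrees on
$[f_0,f_n]$ with a member of the family, so $\|v-\hat u\|_{[f_0,f_n]}\le N-1$.
Equation~\eqref{filter}, applied to this input extended by zero, bounds the norm of
the first component by $(N-1)(1+\eta)\le N$.

Let $i$ be the word completed at $f_f$, and write $\sigma=\sigma_i$, $\tau=\tau_i$. By
consistency, $\hat u=\hat u_i$ on the whole interval. Also $\hat g=g_i$, and
\begin{equation}\label{errors}
\|g-\hat g\|_*\le\sqrt{2hE_t}+O(\eta)=O(\eta),\qquad
\|\lambda-\hat w\|_{[f_0,\sigma]}=O(\eta).
\end{equation}

\emph{Step 3: the actual control.} Until $\sigma$, the attacker applies
$u=\F_\eta\hat u$. On $[f_0,\sigma]$, Eqs.~\eqref{filter} and \eqref{errors} give
\begin{equation}\label{close}
\|u-\hat u\|_*=O(\sqrt\eta),\qquad \|v-\hat u-\lambda\|_*=O(\eta^2),\qquad
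\|v-u-\hat w\|_*=O(\sqrt\eta).
\end{equation}
There is no grid lock before $\sigma$, so Lemma~\ref{lock} gives
$|z[\hat w]|>2\delta$ on $[f_0,\sigma]$. For small $\eta$, the true distance
$|z[v-u]|$ is therefore at least $\delta$ there.

If $\sigma<f_f$, the attacker knows $\sigma$ and $\tau$ at the epoch $\sigma$. From
then on it follows Lemma~\ref{evade}, with $\bar u=0$ on $[\sigma,\tau]$ and
$\bar u=\hat u$ afterward. The state $Z(\sigma)$ is bounded by a constant of the game,
and $\sigma$ has finitely many possible values. Hence the distance to the defender has
a positive lower bound on $[f_0,f_f]$ that is independent of $v$ and $g$.

\emph{Step 4: capture of the target.} Omitting $\hat u$ on $[\sigma,\tau]$ changes it
by at most $\varepsilon\sqrt{E_a}$ in the norm $\|\cdot\|_*$. Thus
$\|u-\hat u\|_*=O(\varepsilon)$ on $[f_0,f_f]$. By Eqs.~\eqref{plan} and
\eqref{errors}, $|y[u-g]|\le R_1-\gamma+O(\varepsilon)$, which is at most
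$R_1-\gamma/2$ for small $\varepsilon$.

\emph{Step 5: the budget.} If $\sigma=f_f$, then $\|u\|^2\le\|\hat u\|^2\le E_a$.
Suppose that $\sigma<f_f$. On $[f_0,\sigma]$,
\[
u=\F_\eta(v-\lambda)-\F_\eta(v-\hat u-\lambda),
\]
and the last term is uniformly $O(\eta)$ by Eqs.~\eqref{filter} and \eqref{close}. So
$\|u\|\le\|v-\lambda\|+O(\eta)$ there. Equations~\eqref{exchange} and \eqref{errors}
give the first inequality below, and Lemma~\ref{evade} gives the second:
\begin{align*}
\|u\|_{[f_0,\sigma]}^2&\le\|v\|_{[f_0,\sigma]}^2+\|\hat u\|_{[f_0,\sigma]}^2
-\|\hat u+w_i\|_{[f_0,\sigma]}^2+O(\eta),\\
\|u\|_{[\sigma,f_f]}^2&\le\|v\|_{[\sigma,f_f]}^2+\|\hat u\|_{[\tau,f_f]}^2
+\varepsilon .
\end{align*}
Since $\|w_i\|_{[\sigma,\tau]}\le\varepsilon$, we also have
$0\le\|\hat u\|^2_{[\sigma,\tau]}-\|\hat u+w_i\|^2_{[\sigma,\tau]}+O(\varepsilon)$.
Adding the three inequalities and using Eqs.~\eqref{F} and \eqref{plan},
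\[
\|u\|^2\le E_d+E_a-F_i(\hat u_i)+O(\varepsilon)\le E_a-\gamma+O(\varepsilon).
\]
This is below $E_a$ for small $\varepsilon$.

\emph{Step 6: the delay.} We have built a strategy with uniform margins in both
distances. Let the attacker compute its output from $v$ and $g$ and apply it $d$
later, coasting at first. This does not increase the energy, and it changes $u$ by at
most $\sqrt{dE_a}$ in the norm $\|\cdot\|_*$. For small $d$, both margins remain
positive.
\end{proof}

\subsection{Necessary and Sufficient Winning Conditions}

\begin{theorem}\label{thm}
Consider the TAD game of Section~\ref{sec2} with $0\le e<1$, any interval $[f_0,f_f]$,
and $R_1>0$. Suppose that the initial states and budgets satisfy \textup{(A1)} and
\textup{(A2)}, and let $E_d^*$ be given by Eq.~\eqref{threshold}. Then:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item The attacker can be within $R_1$ of the target at $f_f$, while keeping some
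positive clearance from the defender against all admissible maneuvers of the team, if
and only if $E_d<E_d^*$.
\item If $E_d>E_d^*$, the team can force either a miss of the target at $f_f$ or an
exact collision between the defender and the attacker.
\end{enumerate}
\end{theorem}

\begin{proof}
Propositions~\ref{team} and \ref{attacker} give (2) and the sufficiency in (1). Let
$E_d\ge E_d^*$ and $\varepsilon>0$. Take the team's winning strategy for the budget
$E_d+\varepsilon$, and multiply the defender's control by
$\sqrt{E_d/(E_d+\varepsilon)}$. The result is admissible for $E_d$, and $v$ changes by
at most $\sqrt\varepsilon$ in norm. In its play against any delayed strategy, the
attacker either misses the target or comes within $O(\sqrt\varepsilon)$ of the
defender. Since $\varepsilon$ is arbitrary, no positive clearance can be guaranteed.
\end{proof}

\noindent\textit{Remark 3:} The team's strategy uses the attacker's current thrust. If
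any positive interception radius is granted, the defender's control may be delayed as
in Step~6.

\noindent\textit{Limitation:} The theorem does not give the threshold for a prescribed
$R_2>0$. Thrust magnitudes are unbounded, as in Ref.~\cite{fu}. Capture of the target
is judged at $f_f$, whereas Ref.~\cite{fu} also counts earlier passes. Under that rule,
$E_d<E_d^*$ is still sufficient for the attacker, but we do not claim that it is
necessary. Finally, we have no bound on the number of leaves needed to approximate
$E_d^*$ to a given accuracy, and the attacker's strategy is not computationally
efficient.

\section{Results and Discussion}\label{sec5}

This section draws three consequences from Theorem~\ref{thm}, concerning the shape of
the winning sets, the size of the threshold, and the role of branching.

\subsection{Geometry of the Winning Sets}

The upper block of $\xi$ is linear in $Z_0$, the lower block is affine in $Y_0$, and
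$H$ depends on neither. By Lemma~\ref{lq}, $\Delta(\G)$ is a convex quadratic function
of $Z_0$ and a concave quadratic function of $Y_0$. For fixed attacker and target
states, the defender states with $\Delta(\G)\le E_d$ thus form an ellipsoid, possibly
degenerate or empty. The team wins inside any one of these ellipsoids. The attacker
wins exactly when the defender is outside all of them, with a uniform margin in
$\Delta$. So the description by ellipsoids in Ref.~\cite{fu} has a counterpart that is
valid against all strategies. Varying the target instead gives a simpler picture.

\begin{corollary}
Fix the budgets and the initial states of the attacker and defender, subject to
\textup{(A1)}. The initial target states for which \textup{(A2)} holds and the attacker
wins form a convex set.
\end{corollary}

\begin{proof}
Here $Z_0$ is fixed, and $E_d^*$ is an infimum of concave functions of $Y_0$. Hence
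$\{Y_0:E_d^*>E_d\}$ is convex. The function $\sqrt{E_0}$ is convex in $Y_0$, because it
is the minimum of $\|p\|$ under a constraint that is jointly convex in $(p,Y_0)$. So
(A2) also defines a convex set.
\end{proof}

This region plays the part of the Apollonius disk in games with simple motion. It is
convex whether the defender has more or less energy than the attacker, and however many
revolutions the game lasts.

\subsection{Explicit Bounds for a Non-Maneuvering Target}

Let $E_t=0$. Define the attacker's spare energy $E_s$, and the least energy $m^2$ with
which the defender can hit the attacker's minimum-energy trajectory:
\begin{equation}
E_s=E_a-E_0,\qquad
m=\min_{f_0<\tau\le f_f}\bigl|\Gamma(f_0,\tau)^{-1/2}z[-u_0](\tau)\bigr| .
\end{equation}
The minimum exists because, by (A1), the expression tends to infinity as
$\tau\to f_0$.

\begin{corollary}
If $E_t=0$ and \textup{(A1)} and \textup{(A2)} hold, then
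\begin{equation}
m^2+E_s\le E_d^*\le\bigl(m+\sqrt{E_s}\bigr)^2\le2\,(m^2+E_s).
\end{equation}
\end{corollary}

\begin{proof}
Put $u_i=u_0$ in Eq.~\eqref{cert}. Each control $u_0+w_i^*$ hits the minimum-energy
trajectory, so its norm is at least $m$. Since $\sum_ir_{a,i}>1$, we get
$\Delta(\G)\ge m^2+E_s$.

For the upper bound, let $v_0$ be a control of norm $m$ that hits this trajectory. The
defender plays $v=v_0+u-u_0$ while its budget lasts. If $u$ is admissible and
$|y[u]|\le R_1$, Eq.~\eqref{proj} gives $\|u-u_0\|^2\le E_s$. So the team wins with the
budget $(m+\sqrt{E_s})^2$, and by Theorem~\ref{thm} this budget is at least $E_d^*$.
\end{proof}

Up to a factor of two, the eccentricity, the duration, and the initial states
therefore affect the threshold only through $m$ and $E_0$. The ratio of the two bounds
tends to one when either of $m^2$ and $E_s$ is much larger than the other. If a
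coasting defender would meet the minimum-energy trajectory, then $E_d^*=E_a-E_0$
exactly.

\subsection{Effects of Branching}

A game with one leaf is an ordinary LQ game with one interception epoch. Optimizing
its weights and its epoch does not always give the threshold.

\begin{proposition}\label{gap}
There are data with $e=0$ and $E_t=0$, satisfying \textup{(A1)} and \textup{(A2)}, for
which $E_d^*$ is strictly smaller than the infimum of $\Delta(\G)$ over all games with
one leaf.
\end{proposition}

The example is in Appendix~B. The defender has two opportunities, one revolution
apart, and it saves energy by watching the attacker before choosing between them.

\section{Conclusion}\label{sec6}

We have obtained necessary and sufficient winning conditions, valid against all
strategies, for the energy-limited TAD game on elliptic orbits. They apply when the
attack epoch is fixed, the interception radius is vanishingly small, and the attacker
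has energy to spare against the target alone. The critical budget of the defender is
the infimum of closed-form values of branching LQ games. Two facts explain this. The
attacker can trade its spare energy one for one against the defender's remaining
energy, and the resulting energy balance is concave in relative coordinates. The
attacker's dominance region is consequently convex, and for a non-maneuvering target
the threshold is known explicitly within a factor of two. The thresholds for a
prescribed interception radius and for a free attack epoch are not determined here.

\section*{Appendix A: Proofs of Lemmas \ref{evade} and \ref{lock}}

\begin{proof}[Proof of Lemma \ref{evade}]
Let $\lambda=\F_\eta(v-\bar u)$ on $[\sigma,f_f]$, with
$2N\sqrt\eta\le\varepsilon/2$. By Eqs.~\eqref{exchange} and \eqref{filter},
\[
\|v-\lambda\|^2\le\|\bar u\|^2+\|v\|^2,\qquad
\|v-\lambda-\bar u\|_*\le\varepsilon/2 .
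\]
Divide $[\sigma,f_f]$ into steps $[\sigma_n,\sigma_{n+1}]$ of length $h$. On step $n$
the attacker plays $u=v-q_n$, where $q_n$ is a constant vector with
$|q_n-\lambda(\sigma_n)|<h$. Then
\[
\|u-(v-\lambda)\|\le2Nh/\eta+h\sqrt{f_f-f_0}.
\]
For small $h$, the first two claims hold for every such choice of the $q_n$.

On step $n$ the relative position is
\[
CZ(f)=C\Phi(f,\sigma_n)Z(\sigma_n)+D(f)q_n,\qquad
D(f)=\int_{\sigma_n}^fK(f,\vartheta)\dd\vartheta .
\]
By Eq.~\eqref{K}, $D(f)$ is invertible for $\sigma_n<f\le\sigma_{n+1}$ if $h$ is small.
The position can vanish at such an $f$ only if $q_n$ lies on the smooth curve
$f\mapsto-D(f)^{-1}C\Phi(f,\sigma_n)Z(\sigma_n)$, which has measure zero in
$\mathbb R^3$. So if $CZ(\sigma_n)\ne0$, some permitted $q_n$ gives a positive minimum
distance on the closed step. For all nearby pairs $(Z(\sigma_n),\lambda(\sigma_n))$,
the same $q_n$ is permitted and gives at least half that distance.

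These pairs lie in a fixed bounded set. Suppose that $|CZ(\sigma_n)|\ge\delta_n>0$,
where $\delta_0=\delta$. The pairs then lie in a compact set on which $CZ\ne0$. A
finite cover gives a rule for $q_n$ and a bound $\delta_{n+1}>0$ valid on the whole
step. There are finitely many steps, and we take $\delta'=\min_n\delta_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lock}]
By (A1), there is $d_0\in(0,\varepsilon^2]$ such that $|z[w]|\ge|CZ_0|/2$ on
$[f_0,f_0+d_0]$ whenever $\|w\|\le N$. Take $\delta<|CZ_0|/4$, so that
$\tau>f_0+d_0$. Fix an integer $n\ge2$, and put $d_j=d_0n^{-j}$ and $h_0=d_n$. For some
$j\in\{0,\dots,n-1\}$,
\[
\|w\|_{[\tau-d_j,\,\tau-d_{j+1}]}\le N/\sqrt n .
\]
Choose a grid epoch $\sigma\in[\tau-d_j,\tau-d_j/2]$. Splitting the integral at
$\tau-d_{j+1}$ and using Eq.~\eqref{Gamma},
\[
|C\Phi(\tau,\sigma)Z(\sigma)|\le2\delta+\int_\sigma^\tau|K(\tau,f)|\,|w|\dd f
\le2\delta+2cNd_j^{3/2}n^{-1/2},
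\]
where $Z$ is driven by $w$. By Eq.~\eqref{Gamma} again, this miss can be removed by a
control on $[\sigma,\tau]$ of norm at most
\[
\sqrt{8c}\,\bigl(2\delta d_n^{-3/2}+2cNn^{-1/2}\bigr).
\]
Choosing first $n$ large and then $\delta$ small makes this at most $\varepsilon$.
Since $\tau-\sigma\le d_0\le\varepsilon^2$, the epoch $\sigma$ is an
$\varepsilon$-lock.
\end{proof}

\section*{Appendix B: Proof of Proposition \ref{gap}}

Take $e=0$, $E_t=0$, $[f_0,f_f]=[0,5\pi/2]$, $\tau_1=\pi/2$, and $\tau_2=f_f$. Choose
the unit of control so that $\beta^2=4/\pi$. The out-of-plane motion decouples, and its
entry of $K(\tau_i,f)$ is $\kappa(f)=\beta\cos f$ for both $i$. The function
$t(f)=\int_0^f\kappa^2$ has $t(\tau_1)=1$ and $t(\tau_2)=5$.

Choose the initial states so that $y[0]=(0,0,y_0)$ and
\[
z[0](f)=\bigl(a\sin(f-\tau_1),\ 2a\cos(f-\tau_1)-2a,\ z_0\sin f\bigr),\qquad a>0.
\]
This is a free motion whose in-plane part vanishes only at $\tau_1$ and $\tau_2$. Fix
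$z_0$, $y_0$, and $E_a$ by
\[
z_0+y_0/5=1,\qquad z_0+y_0=\sqrt{20},\qquad E_a=y_0^2/5+5 .
\]
Assumption (A1) holds. So does (A2), for every $R_1>0$, since $E_0\le y_0^2/5$.

\emph{One leaf.} Let its epoch be $\tau$. For any admissible $u$ with $y[u]=0$,
Eq.~\eqref{cert} gives
\begin{equation}\label{one}
\Delta(\G)\ge\bigl|\Gamma(0,\tau)^{-1/2}z[-u](\tau)\bigr|^2+E_a-\|u\|^2 .
\end{equation}
We use two out-of-plane controls. Let $u^{(2)}=-(y_0/5)\kappa$. Let $u^{(1)}$ equal
$u^{(2)}-2\kappa$ before $\tau_1$ and $u^{(2)}+\kappa/2$ afterward. Both give $y=0$,
with $\|u^{(1)}\|^2=E_a$ and $\|u^{(2)}\|^2=E_a-5$. If the nonnegative in-plane term is
dropped, the right side of Eq.~\eqref{one} is continuous in $\tau$ and independent of
$a$. It equals $3^2+0=9$ for $(u^{(1)},\tau_1)$ and $20/5+5=9$ for
$(u^{(2)},\tau_2)$. Outside any neighborhood of $\{\tau_1,\tau_2\}$, the in-plane term
tends to infinity uniformly as $a\to\infty$. Hence, for every $\varepsilon>0$ and all
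large $a$, every game with one leaf has $\Delta\ge9-\varepsilon$, whatever $R_1$ is.

\emph{Two leaves.} Use the epochs $\tau_1,\tau_2$ and a branching epoch
$\theta<\tau_1$. The in-plane components of $\xi$ vanish, so $\Delta$ is independent of
$a$ and involves only the out-of-plane $4\times4$ block of $H$. First consider the
limiting values
\[
(r_{d,1},r_{d,2})=(\tfrac13,\tfrac23),\qquad (r_{a,1},r_{a,2})=(\tfrac25,\tfrac23),
\qquad S^{-1}=0,\qquad s_iR_1^2=0 .
\]
At $\theta=0$, this block splits into one invertible matrix per leaf,
\[
H_1=\frac12\begin{bmatrix}1&-5\\-5&-25\end{bmatrix},\qquad
H_2=\frac{15}2\begin{bmatrix}0&-1\\-1&-1\end{bmatrix},
\]
and each leaf's part of $\xi$ is $(z_0,-y_0)$. The leaves contribute $3$ and $6$ to
$\Delta$, so $\Delta=9$. Before $\tau_1$, the controls of Lemma~\ref{lq} are
\[
v_1^*=-3\kappa,\qquad v_2^*=-\frac{2}{\sqrt5}\kappa,\qquad
u_1^*=-\Bigl(2+\frac{y_0}5\Bigr)\kappa,\qquad u_2^*=-\frac{y_0}5\kappa .
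\]
By Eq.~\eqref{gram}, $H$ is affine in $t=t(\theta)$. For fixed $\zeta$, we have
$\zeta\T H\zeta=\|P^d\zeta_1\|_d^2-\|L^a\zeta\|_a^2$. Joining the branches on
$[0,\theta]$ replaces each pair of controls there by its weighted mean. Hence, at
$t=0$,
\begin{align*}
\frac{\mathrm d\Delta}{\mathrm dt}=-\zeta\T\frac{\mathrm dH}{\mathrm dt}\zeta
&=\frac{r_{d,1}r_{d,2}}{r_{d,1}+r_{d,2}}\Bigl(3-\frac2{\sqrt5}\Bigr)^2
-\frac{r_{a,1}r_{a,2}}{r_{a,1}+r_{a,2}}\,2^2\\
&=\frac29\Bigl(3-\frac2{\sqrt5}\Bigr)^2-1<0 .
\end{align*}
So for a small $\theta>0$, the block is still invertible and $\Delta<9$. By continuity,
$\Delta<9$ persists when $r_{a,2}$ is slightly larger than $2/3$, the $s_i$ are large
but finite, and $R_1>0$ is then chosen small. This gives a branching LQ game with
$\Delta=9-2\varepsilon$ for some $\varepsilon>0$ independent of $a$. For large $a$, we
have $E_d^*\le9-2\varepsilon$, while every game with one leaf has
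$\Delta\ge9-\varepsilon$. \qed

\end{document}
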